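# A Short Proof of the End-to-End Guarantee for Batch Policy Learning under Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee for constrained batch reinforcement learning must settle two things: (i) how accurate the regressions are, and (ii) how their errors affect the returned policy. Le, Voloshin and Yue (2019) address both in their Theorem 4.4. We give a short proof of this theorem that imports only Sauer's lemma. It consists of one symmetrization, one recursion shared by policy learning and policy evaluation, and two substitutions into the stopping test.

The original proof treats the regression targets and the final round as fixed. In that setting we recover its bounds and sample size, with better powers of the horizon and of the value bound. Our argument also covers a single reused batch, provided the dimension accounts for the greedy policies. We show by example that the printed statement is false for a reused batch without such an amendment, and that it needs a qualification as the discount factor tends to zero.

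## 1 Introduction

We study the main theorem of Le, Voloshin and Yue (2019), abbreviated LVY below. Their algorithm learns a constrained policy from logged transitions. It computes best responses to Lagrange multipliers by Fitted Q Iteration (FQI), evaluates them by Fitted Q Evaluation (FQE), and stops when an estimated duality gap is small. The theorem bounds the true cost and constraint violation of the output.

The proof in LVY has several layers. The statistical part quotes the relative deviation inequality of Lee et al. (1996), in the form of Györfi et al. (2002, Theorem 11.4), and the packing theorem of Haussler (1995). Error propagation is carried out twice, following Munos and Szepesvári (2008); the FQI version uses upper and lower operator recursions and a resolvent. The last part combines a regret bound with a lemma that assumes empirical feasibility. This raises a question: *how much of this machinery does the guarantee need?*

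Our contributions are:

- We prove the regression bound directly, by swapping the sample with an independent copy. The relative deviation inequality and the packing theorem are not needed.
- We analyze FQI and FQE with one scalar recursion, adapted from Chen and Jiang (2019).
- We read both conclusions off the stopping test. We use no regret bound, strong duality, Slater condition or empirical feasibility.
- We show by counterexamples where the printed statement has to be qualified.

## 2 Problem Formulation

Let $X$ be the state space, $A$ a finite action set, $p$ the transition kernel, $\chi$ the initial distribution and $\gamma\in(0,1)$ the discount factor. The costs $c,g_1,\dots,g_m$ are nonnegative functions on $X\times A$. Their expected discounted sums under a policy $\pi$, started from $\chi$, are $C(\pi)$ and $G(\pi)=(G_i(\pi))_{i\le m}$. The problem

$$\min_\pi C(\pi)\quad\text{subject to}\quad G(\pi)\le\tau$$

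is assumed feasible, with solution $\pi^*$. A mixture of policies draws one component at time zero, so its values are averages.

As in Appendices C and D of LVY, $\bar C$ and $\bar G$ bound the *value functions* of $c$ and of each $g_i$. Fix $B>0$ and put

$$\bar V=\bar C+B\bar G,\qquad \Lambda=\{\lambda\in\mathbb R_+^m:\|\lambda\|_1\le B\},\qquad L(\pi,\lambda)=C(\pi)+\lambda^\top(G(\pi)-\tau).$$

A *batch* consists of $n$ independent transitions $z_i=(x_i,a_i,x_i')$ together with their costs, where $(x_i,a_i)\sim\mu$ and $x_i'\sim p(\cdot\mid x_i,a_i)$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

The learner uses a class $F$ of functions $X\times A\to[0,\bar V]$. Its pseudo-dimension $\dim_F\ge1$ is the VC dimension of the sets $\{(x,a,y):f(x,a)>y\}$, $f\in F$. As usual, we assume that least-squares minimizers exist and that the suprema below are measurable.

## 3 The Algorithm and the Printed Guarantee

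### 3.1 The Algorithm

**Policy learning and evaluation.** Given a cost $\ell$, both subroutines start from some $Q_0\in F$ and compute

$$Q_k\in\arg\min_{f\in F}\sum_{i=1}^n\big(f(x_i,a_i)-\ell(x_i,a_i)-\gamma v_{Q_{k-1}}(x_i')\big)^2,\qquad k=1,\dots,K.$$

FQI uses $v_f(x)=\min_a f(x,a)$ and returns a policy greedy for $Q_K$. FQE of a policy $\pi$ uses $v_f(x)=f(x,\pi(x))$ and returns $\mathbb E_{x\sim\chi}Q_K(x,\pi(x))$.

Write $Pv(x,a)=\int v(x')\,p(dx'\mid x,a)$. In either case, the *Bellman operator* of the call is $Tf=\ell+\gamma Pv_f$. The *residual* of the call is

$$r=\max_{1\le k\le K}\|Q_k-TQ_{k-1}\|_\mu .$$

**Outer loop.** In round $t$ the algorithm holds a multiplier $\lambda_t\in\Lambda$, starting from $\lambda_1=\frac B{m+1}\mathbf 1$.

1. FQI with cost $c+\lambda_t^\top g$ gives $\pi_t$. Let $\hat\pi_t$ be the uniform mixture of $\pi_1,\dots,\pi_t$, and $\hat\lambda_t$ the average of $\lambda_1,\dots,\lambda_t$.
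2. FQI with cost $c+\hat\lambda_t^\top g$ gives $\tilde\pi_t$.
3. FQE gives estimates $\hat C,\hat G$ for $\pi_t$ and $\tilde\pi_t$. The estimates for $\hat\pi_t$ are averages of those for $\pi_1,\dots,\pi_t$. Let $\hat L$ be $L$ with these estimates inserted.
4. The algorithm returns $\hat\pi=\hat\pi_t$ if
$$\mathrm{gap}_t:=\max_{\lambda\in\Lambda}\hat L(\hat\pi_t,\lambda)-\hat L(\tilde\pi_t,\hat\lambda_t)\le\omega .$$

LVY update $\lambda_t$ by exponentiated gradient. Our proof allows any update that stays in $\Lambda$. So that all quantities are defined for every $t$, we imagine the loop continuing after a return.

### 3.2 The Printed Guarantee

Under Assumptions 1 and 2 below, Theorem 4.4 of LVY asserts that, with probability at least $1-\delta$,

$$C(\hat\pi)\le C(\pi^*)+\omega+\frac{(4+B)\gamma}{(1-\gamma)^3}\Big(\sqrt{\beta_\mu}\,\epsilon+2\gamma^{K/2}\bar V\Big),\tag{1}$$

$$G_i(\hat\pi)\le\tau_i+2\frac{\bar V+\omega}{B}+\frac{\gamma^{1/2}}{(1-\gamma)^{3/2}}\Big(\sqrt{\beta_\mu}\,\epsilon+\frac{2\gamma^{K/2}\bar V}{(1-\gamma)^{1/2}}\Big).\tag{2}$$

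Their Theorem C.1 makes the sample size explicit:

$$n\ge\frac{5136\,\bar V^4}{\epsilon^2}\Big(\log\frac{K(m+1)}\delta+\dim_F\log\frac{320\bar V^2}{\epsilon^2}+\log\big(14e(\dim_F+1)\big)\Big).\tag{3}$$

Condition (3) presupposes a normalization such as $\bar V\ge1$, because shrinking the unit of cost would otherwise make its right side arbitrarily small. We use this normalization only when comparing with (3).

## 4 Theoretical Analysis

### 4.1 A Common Guarantee for FQE and FQI

The two assumptions are those of LVY.

**Assumption 1 (Concentration coefficient).** Start from $x_0\sim\chi$ and choose the actions by an arbitrary sequence of maps $X\to A$. Let $b_j$ be the supremum, over these sequences, of $\|d\,\mathrm{Law}(x_j,a_j)/d\mu\|_\infty$. Then

$$\beta_\mu=(1-\gamma)^2\sum_{j\ge0}(j+1)\gamma^jb_j<\infty .$$

Here $b_j$ is the coefficient $\beta_\mu(j+1)$ of LVY, with its $j+1$ policies choosing $a_0,\dots,a_j$. In particular the initial pair is covered by $\mu$, which their proof also requires.

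**Assumption 2 (Bellman closure).** The class $F$ is closed under the FQI operators with costs $c+\lambda^\top g$, $\lambda\in\Lambda$. It is also closed under the FQE operators with costs $c,g_1,\dots,g_m$, for the policies that FQI can return.

Let $\mathcal V$ be the class of all functions $v_f$, $f\in F$, that occur in these operators. Assumption 2 gives $c+\gamma Pv\in F$ for every $v\in\mathcal V$.

**Lemma 4.1 (Single iteration).** *Fix $\mathcal W\subseteq\mathcal V$ and suppose $\max(\dim_F,\dim_{\mathcal W})\le d\le n$. Given a batch, let $R$ be the supremum of $\|f-h\|_\mu$ over all $v\in\mathcal W$, all $\ell$ with $h:=\ell+\gamma Pv\in F$, and all least-squares fits $f\in F$ to the targets $\ell(x_i,a_i)+\gamma v(x_i')$. Then*

$$\mathbb E\exp\Big(\frac{nR^2}{64\bar V^2}\Big)\le\Big(\frac{4n}d\Big)^{8d}.$$

(Proof in Appendix B.1.)

**Lemma 4.2 (Across iterations).** *Put*

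$$\Delta(r)=\frac{\sqrt{\beta_\mu}\,r}{(1-\gamma)^2}+\frac{\gamma^K\bar V}{1-\gamma}.$$

*An FQE call with residual $r$ has error at most $\sqrt{1-\gamma}\,\Delta(r)$. An FQI call with residual $r$ returns a policy whose discounted $\ell$-cost exceeds that of any other policy by at most $2\Delta(r)$.*

(Proof in Appendix B.2.)

### 4.2 End-to-End Guarantee

For $0<\epsilon\le\bar V$, define

$$n_0(d,\delta)=\frac{128\bar V^2}{\epsilon^2}\Big(16\,d\log\frac{64\bar V}\epsilon+\log\frac1\delta\Big).$$

For $\epsilon>\bar V$ no condition on $n$ is needed below, since residuals never exceed $\bar V$.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and write $\Delta=\Delta(\epsilon)$. Consider the inequalities*

$$C(\hat\pi_t)\le C(\pi^*)+\mathrm{gap}_t+(4+B)\Delta,\tag{4}$$

$$G_i(\hat\pi_t)\le\tau_i+\frac{\bar C+\mathrm{gap}_t+3\Delta}B+2\sqrt{1-\gamma}\,\Delta\qquad(1\le i\le m).\tag{5}$$

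**(a) Independent targets.** *Suppose each regression receives a fresh batch of size $n\ge n_0\big(\dim_F,\frac\delta{K(2m+3)}\big)$. Then for each fixed $t$, (4) and (5) hold with probability at least $1-\delta$.*

**(b) One reused batch.** *Suppose all regressions share one batch of size $n\ge n_0\big(\max(\dim_F,\dim_{\mathcal V}),\delta\big)$. Then with probability at least $1-\delta$, (4) and (5) hold for all $t$ simultaneously.*

The proof is in Appendix A.

**Recovering the sample size.** Part (a) formalizes the setting of the proof in LVY, which holds each target fixed when applying a deviation bound (their Appendix E.1) and treats the final round as fixed (their Appendix C). For $\bar V\ge1$, condition (3) implies the condition in (a). Indeed, $64\bar V/\epsilon\le320\bar V^2/\epsilon^2$ and $2m+3\le3(m+1)$.

To cover a data-dependent stopping round in (a), within a budget of $t_{\max}$ rounds, replace $\delta$ by $\delta/t_{\max}$. LVY's budget is $16B^2\bar G^2\log(m+1)/\omega^2$. Since $B\bar G\le\bar V$, the extra logarithm leaves the order of (3) unchanged when $\omega\ge\epsilon$. Part (b) needs no budget.

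**Recovering (1).** At a return, $\mathrm{gap}_t\le\omega$. If $\gamma\ge\frac12$, then $(1-\gamma)^{-2}\le\gamma(1-\gamma)^{-3}$, so (4) implies (1) directly.

For smaller $\gamma$, apply the theorem with $\gamma\epsilon$ in place of $\epsilon$. This multiplies the sample size by at most a factor depending only on $\gamma$. It gives (1) whenever $\gamma^{K-1}\le2\gamma^{K/2}$, that is, unless $K=1$ and $\gamma<\frac14$.

**Recovering (2).** As printed, (2) holds for every policy, because $\tau_i\ge0$ and $G_i(\pi)\le\bar G\le\bar V/B$. Inequality (5) is the informative version: its violation bound tends to zero as $B\to\infty$ and $\Delta\to0$.

**Example 4.1 (Size of $\dim_{\mathcal V}$).** Break ties by a fixed order on $A$. Suppose $q$ bounds both $\dim_F$ and the VC dimension of the sets $\{(x,a,b):f(x,a)>f(x,b)\}$.

Each $v\in\mathcal V$ has the form $f(x,\pi_h(x))$, with $\pi_h$ greedy for some $h\in F$. Its pattern on $N\ge q$ pairs $(x,y)$ is determined by $N|A|^2$ comparisons of $h$ and $N|A|$ thresholdings of $f$. By Sauer's lemma (stated in Appendix B.1), shattering forces $2^N\le(eN|A|^2/q)^{2q}$. Hence $\dim_{\mathcal V}=O(q\log(2|A|))$.

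This covers linear classes with $q$ features. It also covers ReLU networks with $W$ weights and depth $D$, with $q=O(WD\log W)$ (Bartlett et al., 2019), since a comparison is computed by a network of about twice the size.

### 4.3 Limits of the Printed Statement

**Proposition 4.4.** *Under Assumptions 1 and 2, with a fixed initialization and a fixed rule for choosing among minimizers, inequality (1) can fail with probability at least $\frac12$ in each of these situations.*

1. *One batch is reused, $n\ge10$ is arbitrary, $\dim_F\le7$, and $\gamma,\beta_\mu,\bar V,B,m,K,\epsilon,\omega$ are fixed constants.*
2. *The values $n$, $K$ and $\epsilon$ are arbitrary, and $\gamma$ is sufficiently small.*
3. *$K=1$, both $\gamma$ and $\epsilon$ are small constants, and $n$ is arbitrarily large.*

The proof is in Appendix C. Item 1 shows that $\dim_{\mathcal V}$ cannot be deleted from Theorem 4.3(b). Items 2 and 3 hold in both data models, and they account for the two qualifications at small $\gamma$. The proof of Theorem 4.3 does not use this proposition.

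## 5 Other Related Work

**Fitted value methods.** The simplest earlier analysis of FQI with a stationary greedy output that we know is that of Chen and Jiang (2019). It treats finite classes under a uniform concentration bound, uses Bernstein's inequality, and allows data reuse. Lemma 4.2 is their recursion with a time index added, followed by the performance difference identity of Kakade and Langford (2002). The time index lets us keep the weaker coefficient $\beta_\mu$. Xi and Xie (2026) show that the resulting horizon dependence of FQI is tight. Antos et al. (2008) already measured the complexity of greedy policies separately, through the VC-crossing dimension; $\dim_{\mathcal V}$ plays that role here.

**Fast regression rates.** Retaining a negative quadratic term during symmetrization is the offset method of Liang et al. (2015); see also Zhivotovskiy and Hanneke (2016). Exponential moments over an exchangeable double sample appear in Catoni (2007). Counting functions by rounding them to a grid is classical (Anthony and Bartlett, 1999, Chapter 12). Lemma 4.1 combines these ideas and puts the noise and the quadratic term into a single swap. It therefore needs no contraction inequality, lower isometry estimate or separate concentration step.

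**Constrained learning.** Extracting objective and constraint bounds from an approximate saddle point follows Agarwal et al. (2018), as LVY do. Hong et al. (2023) obtain offline constrained guarantees without Bellman closure. They analyze a different algorithm, with an additional class of importance weights. We know of no other proof of the theorem of LVY.

## 6 Discussion

The guarantee follows from small regression residuals and the stopping test. The shorter argument also gives sharper bounds. The sample size has $\bar V^2$ in place of $\bar V^4$, the objective bound has $(1-\gamma)^{-2}$ in place of $(1-\gamma)^{-3}$, and the iteration error decays as $\gamma^K$ in place of $\gamma^{K/2}$.

Like Theorem 4.4 of LVY, our result concerns the quality of a returned policy. Whether the stopping test is eventually met depends on the multiplier update and is a separate question.

## Appendix A. End-to-End Analysis: Proof of Theorem 4.3

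**Step 1: The residuals are small.** Round $t$ involves $2m+3$ numbers:

- the residual of the FQI call that produces $\tilde\pi_t$;
- the residuals of the $m+1$ FQE calls for $\tilde\pi_t$;
- for each of the $m+1$ costs, the average residual of the FQE calls for $\pi_1,\dots,\pi_t$.

We show that all of them are at most $\epsilon$ with the stated probability. From $\log y\le y$ we get

$$8d\log\frac{4n}d\le\frac{n\epsilon^2}{128\bar V^2}+16d\log\frac{64\bar V}\epsilon .$$

Hence, for $n\ge n_0(d,\delta')$ and any random variable $\rho\ge0$, Markov's inequality gives

$$\mathbb E\,e^{n\rho^2/(64\bar V^2)}\le\kappa\,(4n/d)^{8d}\quad\Longrightarrow\quad\mathbb P(\rho>\epsilon)\le\kappa\delta'.\tag{6}$$

In case (b), apply Lemma 4.1 with $\mathcal W=\mathcal V$. Every residual in every round is at most $R$, so (6) with $\kappa=1$ suffices.

In case (a), condition on the past and apply Lemma 4.1 to each regression, with $\mathcal W$ a singleton. The residual of a call is a maximum of $K$ terms, so it satisfies the premise of (6) with $\kappa=K$. By convexity, so does an average of residuals. A union bound over the $2m+3$ numbers completes the step.

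**Step 2: Use the stopping test.** Put $\Delta'=\sqrt{1-\gamma}\,\Delta\le\Delta$. Since $\Delta(r)$ is affine and increasing in $r$, Lemma 4.2 shows that all the estimates for $\hat\pi_t$ and $\tilde\pi_t$ are accurate to within $\Delta'$. For every $\lambda\in\Lambda$,

$$\begin{aligned}
\hat L(\hat\pi_t,\lambda)-\mathrm{gap}_t
&\le\hat L(\tilde\pi_t,\hat\lambda_t)\\
&\le L(\tilde\pi_t,\hat\lambda_t)+(1+B)\Delta' &&\text{(FQE)}\\
&\le L(\pi^*,\hat\lambda_t)+2\Delta+(1+B)\Delta' &&\text{(FQI)}\\
&\le C(\pi^*)+3\Delta+B\Delta' &&(G(\pi^*)\le\tau).
\end{aligned}$$

For (4), take $\lambda=0$ and use $C(\hat\pi_t)\le\hat C(\hat\pi_t)+\Delta'$.

For (5), take $\lambda=Be_i$, where $e_i$ is the $i$th unit vector. Use $\hat C(\hat\pi_t)\ge0$, $C(\pi^*)\le\bar C$ and $G_i(\hat\pi_t)\le\hat G_i(\hat\pi_t)+\Delta'$. ∎

## Appendix B. Analysis of FQE and FQI

### B.1 Error of a Single Iteration: Proof of Lemma 4.1

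We use Sauer's lemma (1972): *a family of VC dimension at most $d$ cuts out at most $(eN/d)^d$ subsets from any $N\ge d$ points.*

Rescale so that $\bar V=1$. For $f,h\in F$, $v\in\mathcal W$ and a transition $z=(x,a,x')$, set

$$u(z)=(f-h)(x,a),\qquad \xi(z)=\gamma v(x')-\gamma Pv(x,a).$$

Then $|u|,|\xi|\le1$ and $\mathbb E[\xi\mid x,a]=0$. For two transitions $z,\zeta$, define

$$\varphi(z,\zeta)=(u^2-6u\xi)(\zeta)-3(u^2-2u\xi)(z).$$

**Step 1: Introduce a second sample.** Let $(\zeta_i)$ be an independent copy of the batch, and let $\Phi=\sup_{f,h,v}\sum_i\varphi(z_i,\zeta_i)$.

For a triple $(f,h,v)$ in the definition of $R$, the targets are $h(x_i,a_i)+\xi(z_i)$. Since $f$ fits them at least as well as $h$ does, $\sum_i(u^2-2u\xi)(z_i)\le0$. Therefore $n\|f-h\|_\mu^2\le\mathbb E_\zeta\sum_i\varphi(z_i,\zeta_i)\le\mathbb E_\zeta\Phi$. By Jensen's inequality,

$$\mathbb E\,e^{nR^2/64}\le\mathbb E\,e^{\Phi/64}.$$

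**Step 2: Swap.** Exchange each pair $(z_i,\zeta_i)$ independently with probability $\frac12$. This preserves the law of $\Phi$. We now fix the $2n$ transitions and average only over the swaps.

With $w=2u^2-6u\xi$, we have $|w|\le8|u|$ and

$$\varphi(z,\zeta)=w(\zeta)-w(z)-u(z)^2-u(\zeta)^2 .$$

For a fixed triple, the average of $e^{\varphi/64}$ over one swap is thus

$$e^{-(u(z)^2+u(\zeta)^2)/64}\cosh\frac{w(\zeta)-w(z)}{64}\le1 .$$

The inequality uses $\cosh y\le e^{y^2/2}$ and $\frac12(w(\zeta)-w(z))^2\le64(u(z)^2+u(\zeta)^2)$. By independence of the swaps, $\exp(\sum_i\varphi(z_i,\zeta_i)/64)$ has average at most $1$.

**Step 3: Count.** Let $M=\lceil n/d\rceil\le2n/d$ and $h_v=c+\gamma Pv\in F$, so that $\xi(z)=c(x,a)+\gamma v(x')-h_v(x,a)$.

Call two triples equivalent if the four functions $f,h,h_v,v$ agree on the $2n$ transitions after rounding up to multiples of $1/M$. Here $v$ is evaluated at $x'$ and the others at $(x,a)$. This relation does not depend on the swaps. Each rounded value is determined by $M$ threshold tests, so Sauer's lemma gives at most $(2enM/d)^{4d}$ classes.

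Within a class, each value of $u$ and $\xi$ varies by at most $2/M$. As a polynomial in its four arguments on $[-1,1]^4$, $\varphi$ has partial derivatives bounded by $8,6,12,6$. So $\sum_i\varphi/64$ varies by at most $n/M\le d$ within a class. Apply Step 2 to one representative of each class and sum:

$$\mathbb E\,e^{\Phi/64}\le e^d\Big(\frac{2enM}d\Big)^{4d}\le\Big(\frac{4e^{5/4}n^2}{d^2}\Big)^{4d}\le\Big(\frac{4n}d\Big)^{8d}.\qquad∎$$

### B.2 Error across Iterations: Proof of Lemma 4.2

**Step 1: One recursion.** Define seminorms $|f|_j=\sup\mathbb E\max_a|f(x_j,a)|$, with the supremum over the action sequences of Assumption 1. For either Bellman operator,

$$|f|_j\le\sqrt{b_j}\,\|f\|_\mu,\qquad |Tf-Tf'|_j\le\gamma\,|f-f'|_{j+1}.$$

For both inequalities, let $a_j$ be the action attaining the maximum on the left. The first then follows from Cauchy–Schwarz and the definition of $b_j$. The second follows from $|v_f-v_{f'}|(x)\le\max_a|f-f'|(x,a)$.

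The operator $T$ is a contraction in the supremum norm. Its fixed point $Q$ is the limit of $T^kQ_0\in F$, so $|Q_0-Q|\le\bar V$ pointwise. The triangle inequality gives $|Q_k-Q|_j\le r\sqrt{b_j}+\gamma|Q_{k-1}-Q|_{j+1}$. Iterating,

$$|Q_K-Q|_j\le r\sum_{k\ge0}\gamma^k\sqrt{b_{j+k}}+\gamma^K\bar V.\tag{7}$$

**Step 2: FQE.** Here $Q$ is the action-value function of the evaluated policy, so the error is at most $|Q_K-Q|_0$. By Cauchy–Schwarz,

$$\sum_k\gamma^k\sqrt{b_k}\le\Big(\frac{\sum_k\gamma^kb_k}{1-\gamma}\Big)^{1/2}\le\frac{\sqrt{\beta_\mu}}{(1-\gamma)^{3/2}} .$$

Now (7) bounds the error by $\sqrt{1-\gamma}\,\Delta(r)$.

**Step 3: FQI.** Here $Q=\ell+\gamma Pv$ with $v=\min_aQ(\cdot,a)$. Along the trajectory of any policy, telescoping gives

$$\mathbb E\sum_j\gamma^j\ell(x_j,a_j)=\mathbb E\,v(x_0)+\sum_j\gamma^j\,\mathbb E\big[Q(x_j,a_j)-v(x_j)\big].$$

The bracket is nonnegative for every policy. For the policy greedy for $Q_K$, it is at most $2\max_a|Q_K-Q|(x_j,a)$. By (7), the excess cost of that policy is at most

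$$2\sum_j\gamma^j|Q_K-Q|_j\le2r\sum_j(j+1)\gamma^j\sqrt{b_j}+\frac{2\gamma^K\bar V}{1-\gamma}\le2\Delta(r).$$

The last step is Jensen's inequality for the weights $(1-\gamma)^2(j+1)\gamma^j$, which sum to one. ∎

## Appendix C. Counterexamples: Proof of Proposition 4.4

### C.1 A Reused Batch

We build a class of small pseudo-dimension whose greedy policies memorize the sampled next states.

**The MDP.** Let $n\ge10$, $Y=\{1,\dots,10n^2\}$, $X=\{s\}\cup Y$, $A=\{0,1\}$ and $\gamma=\frac12$. The process starts at $s$. There, both actions are free and lead to a uniform point of $Y$. At $y\in Y$, action $a$ has costs $c=1-a$ and $g=a$ and leads back to $s$.

Take $\tau=\frac23$. Always playing $1$ is feasible, so $C(\pi^*)=0$. Let $\mu$ put half its mass on $s$ and half uniformly on $Y$, with uniform actions. Then $\beta_\mu=4$.

Set $B=\bar C=\bar G=2$, $K=24$, $\epsilon=10^{-3}$ and $\omega=\frac1{10}$. Then $\bar V=6$, $\lambda_1=1$, and the right side of (1) is less than $\frac14$.

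**The class.** All our functions take values in $[0,6]$ and do not depend on the action at $s$. Let $F_0$ consist of those for which $f(y,a)$ does not depend on $y$. The image of each Bellman operator in Assumption 2 lies in $F_0$, so that assumption holds for any $F\supseteq F_0$.

Choose numbers $q_y\in(0,1)$ that are linearly independent over $\mathbb Q$. Initialize every call with $Q_0(s)=0$ and $Q_0(y,a)=q_y$. Let $\Theta$ be the finite set of numbers

$$\theta=\tfrac43(1-2^{-K})+2^{-K}\bar q,$$

where $\bar q$ is an average of at most $n$ of the $q_y$, with repetitions allowed. By linear independence, $\theta$ determines the set $S(\theta)$ of indices used.

Choose $\eta\in(0,1)$ smaller than every gap in $\Theta$. Let $H$ consist of the functions with an arbitrary value at $s$ and

$$h(y,a)=\theta+\eta\,\mathbf 1[y\in S(\theta),\ a=0]\qquad\text{for some }\theta\in\Theta .$$

Their restrictions to $Y\times A$ are totally ordered pointwise, so $\dim_H\le2$. Put $F=H\cup F_0\cup\{Q_0\}$. A union of classes of dimensions $d_1$ and $d_2$ has dimension at most $d_1+d_2+1$. Since $\dim_{F_0}=3$, we get $\dim_F\le7$.

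Use a deterministic solver that prefers minimizers in $H$, then those in $F_0$. Break greedy ties toward action $0$.

**The run.** Let $S$ be the set of sampled next states in $Y$. With probability at least $1-2^{-n}-2(3/4)^n-\frac1{10}>\frac12$, all of the following hold:

- some $x_i$ equals $s$;
- both actions are sampled on $Y$;
- no $x_i$ lies in $S$.

Work on this event. In each regression, a member of $F_0$ matches the mean target at $s$ and fits the targets on $Y$ exactly. Hence every minimizer does so.

The first FQI call has cost $0$ at $s$ and cost $1$ on $Y$. Whether $Q_k$ lies in $H$ or in $F_0$, the value $\min_aQ_k(y,a)$ equals $\theta_k:=1+Q_{k-1}(s)/2$ for all $y$. Also $Q_k(s)=\theta_{k-1}/2$ for $k\ge2$, and $Q_1(s)=\bar q/2$, where $\bar q$ averages $q_y$ over the sampled next states in $Y$.

As $K$ is even, this recursion gives $\theta_K\in\Theta$ with $S(\theta_K)=S$. The corresponding member of $H$ is a minimizer, because no $x_i$ lies in $S$. The solver selects it. So $\pi_1$ plays $1$ exactly on $S$, and

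$$C(\pi_1)=\tfrac23\big(1-|S|/|Y|\big)>\tfrac12 .$$

In FQE with cost $g$, the targets on $Y$ are larger by $1$ for action $1$. No member of $H$ fits them, so the fits lie in $F_0$. At every sampled next state in $Y$, the policy $\pi_1$ plays $1$. Thus $Q_{k+2}(s)=\frac12+Q_k(s)/4$, and $\hat G(\pi_1)=\frac23(1-2^{-K})$.

Finally $\tilde\pi_1=\pi_1$, so $\mathrm{gap}_1=\frac23\,2^{-K}\le\omega$. The algorithm returns $\pi_1$, which violates (1). This proves item 1.

### C.2 Small Discount Factors

In both examples take $\gamma\le\frac12$, $g\equiv0$, $m=B=\bar G=1$, $\bar C=2$, $\tau=\omega<1$ and $Q_0=0$. Let $F$ contain all functions into $[0,3]$. On the events described below, $\tilde\pi_1=\pi_1$, their estimates coincide and $\hat G=0$. So $\mathrm{gap}_1=\omega/2$, and the algorithm returns $\pi_1$.

**Item 2.** Take one state and two actions with costs $1$ and $0$. Give the free action a positive $\mu$-mass so small that, with probability at least $\frac12$, it is absent from all data used in round one. Let the solver assign the value $3$ to an unseen action. Then $\pi_1$ plays the costly action, and its excess cost is at least $1$. The coefficient $\beta_\mu$ does not depend on $\gamma$, so the excess allowed by (1) tends to $\omega$ as $\gamma\to0$.

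**Item 3.** Let the initial state have two free actions, leading to absorbing states with costs $1$ and $0$. Let $\mu$ be uniform. For large $n$, with probability at least $\frac12$, every batch in round one contains all six state-action pairs. With $K=1$, FQI then gives $Q_1=c$. Break the initial tie toward the costly state. The excess cost is $\gamma/(1-\gamma)$. With $\omega=\gamma^2$, inequality (1) allows only $O(\gamma\epsilon+\gamma^{3/2})$, which is smaller when $\epsilon$ and $\gamma$ are small. ∎
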